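\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,dsfont}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\1}{\mathds{1}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\setlength\parindent{0pt}
\setlength\parskip{4pt}
\centerline{{\Large Finite-sample sufficiency of the partial likelihood}}
\vskip 2mm
\centerline{{\Large in the Cox model}}

\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

The partial likelihood of the Cox regression model discards the times at which failures occur. The classical results saying that this costs nothing are asymptotic and concern a parameter of fixed dimension. We prove results that hold for every sample size and every dimension. Without censoring, or under progressive type II censoring, every procedure is matched, in worst-case risk over the baseline hazard, by one that uses only the order of the failures. This is so even if the baseline hazard is known to be decreasing. Under random censoring, the partial likelihood is an integrated likelihood, for proper priors on baseline hazards with $s$ bounded derivatives, up to an error of order $n^{-1/(4s+2)}$ in total variation. For bounded monotone baseline hazards the order is $n^{-1/6}$. Neither rate can be improved.

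\vskip 4mm

\noindent 1. INTRODUCTION

In the proportional hazards model, subject $i\in\{1,\dots,n\}$ has a covariate $Z_i$, an event time $X_i$ and a censoring time $C_i$. One records $Z_i$, $T_i=\min(X_i,C_i)$ and $\Delta_i=\1_{\{X_i\leq C_i\}}$. Given $\bZ=(Z_1,\dots,Z_n)$, the event times are independent and $X_i$ has hazard function
\[
r_i\,\lambda(t),\qquad r_i=r_\beta(Z_i),\qquad \beta\in B.
\]
The baseline hazard $\lambda$ is unknown. We put $\Lambda(t)=\int_0^t\lambda(u)\,\dd u$ and write $P_{\beta,\lambda}$ for the law of the data. The standard choice is $r_\beta(z)=\mathrm{e}^{\beta'z}$ with $B\subset\R^d$, but we never use this form. The parameter and the covariates may range over any standard Borel spaces, and $r$ may be any positive measurable function. In particular $d$ may exceed $n$, and nonparametric regression functions are allowed. The covariates may be fixed or random.

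Inference on $\beta$ is almost always based on the partial likelihood of Cox (1972, 1975),
\[
L_n(\beta)=\prod_{i:\,\Delta_i=1}\frac{r_i}{n\Phi_n(T_i;\beta)},\qquad
\Phi_n(t;\beta)=\frac1n\sum_{i=1}^nY_i(t)\,r_i,\qquad Y_i(t)=\1_{\{T_i\geq t\}}.
\]
We ask how much information on $\beta$ is lost in this way, under two kinds of censoring. The first kind is the following.
\begin{itemize}
\item[(A0)] Subjects are withdrawn only immediately after a failure. The set withdrawn is determined by $\bZ$ and by the ordered list of the subjects that have failed so far. The others are followed until they fail, and $\Lambda(\infty)=\infty$.
\end{itemize}
This covers uncensored data and studies that close at the $m$th failure. It also covers progressive type II censoring, since random labels used to choose the withdrawals can be included in the covariates.

The second kind is random censoring in a study that ends at time $1$. Here the subjects are independent, $C_i\leq1$, and $C_i$ is independent of $X_i$ given $Z_i$. The law of $(Z_i,C_i)$ may depend on $i$ but not on $(\beta,\lambda)$. The expected number of failures observed in $[0,t]$ is then $n\int_0^th(u)\,\dd u$, where
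\begin{equation}\label{eq:rate}
h(t)=\lambda(t)\,\Phi(t,\Lambda(t);\beta),\qquad
\Phi(t,x;\beta)=\frac1n\sum_{i=1}^n\E\left[\1_{\{C_i\geq t\}}r_i\mathrm{e}^{-xr_i}\right].
\end{equation}
We call $h$ the failure rate of the pair $(\beta,\lambda)$. For an $s$ times continuously differentiable function $f$ on $[0,1]$, let $\|f\|_s=\max_{0\leq l\leq s}\sup|f^{(l)}|$. Our conditions for random censoring involve a constant $K\geq1$ and an integer $s\geq1$:
\begin{itemize}
\item[(A1)] for all $\beta\in B$, $\ n^{-1}\sum_{i}\p\left(C_i=1,\ K^{-1}\leq r_i\leq K\right)\geq K^{-1}$;
\item[(A2)] for all $\beta\in B$, $\ n^{-1}\sum_i\E[r_i^2]\leq K$;
\item[(A3)] $h_0:[0,1]\to(0,K]$ is a function such that every $\beta\in B$ has a baseline hazard $\lambda_\beta$, with $\Lambda_\beta(1)\leq K$, for which the failure rate is $h_0$;
\item[(A4)] for all $\beta\in B$, $\ n^{-1}\sum_i\E[r_i^{s+1}]\leq K$, and the functions $t\mapsto\p(C_i\geq t\mid Z_i)$ have norm $\|\cdot\|_s$ at most $K$.
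\end{itemize}

Conditions (A1) and (A2) are uniform versions of customary ones; compare Durot and Musta (2019a). Condition (A3) selects the failure rate around which we work. By (A1), it holds for every positive measurable $h_0\leq K^{-2}\mathrm{e}^{-K}$. Condition (A4) serves only to pass from smoothness of $h$ to smoothness of $\lambda$. We do not assume that an information matrix is invertible, or even that $\beta$ can be estimated consistently.

Cox (1972) argued that, when $\lambda$ is arbitrary, one may reason conditionally on the instants of failure. Kalbfleisch and Prentice (1973) identified $L_n$ with the probability of the ranks and appealed to invariance under changes of the time scale. Invariance alone does not give optimality, and the classical Hunt--Stein theorem for amenable locally compact groups (Bondar and Milnes (1981)) does not cover this group. The optimality results are instead asymptotic, with $d$ fixed. They include the efficiency theorems of Efron (1977), Oakes (1977), Begun et al.\ (1983), Wong (1986) and Lee et al.\ (2025), the analysis of the rank experiment by Bickel and Ritov (1997), and the Bernstein--von Mises theorems of Kim (2006) and Castillo (2012). Pierce and Bellio (2015) obtain higher-order approximations by using progressive type II censoring as a reference model. These arguments rest on local expansions in a fixed number of parameters, and the conclusions of the classical theory are known to fail when $d$ is comparable to $n$ (Zhang et al.\ (2022)). For fixed $n$, Kalbfleisch (1978) and Sinha et al.\ (2003) recover $L_n$ from increasingly diffuse gamma process priors on $\Lambda$. Those priors sit on step functions and their limit is improper, so no comparison of risks follows.

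Our starting point is Durot and Musta (2019a), who bound the moments of the maximum partial likelihood estimator on an event of probability tending to one, in order to study monotone baseline hazards (Durot and Musta (2019b)). One would like to know whether, at a given sample size, the smallest attainable moments can be lowered by using the failure times, or by using monotonicity. Their Lemma 3 locates the difficulty. Failures arrive with intensity $n\Phi_n(t;\beta)\lambda(t)$, and $\Phi_n$ deviates from its mean by a term of order $n^{-1/2}$ that depends on $\beta$. This is exactly the size of perturbation that $n$ observations can detect. The question is how well an unknown baseline hazard can hide it.

In the next section we show that under (A0) the minimax loss is zero for every $n$. Under random censoring we bound the loss by a power of $n$, uniformly in the design and in the parameter set, and we show that the power is the right one. To our knowledge, no result of either type was available.

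\vskip 3mm

\noindent 2. MAIN RESULTS

A procedure $D$ is a Markov kernel from the data to a space of actions. Its risk for a loss $w(\beta,a)$ is denoted by $R(\beta,\lambda,D)$. Let $O$ be the list of the subjects seen to fail, in order of failure. Under (A0), the lack of memory of the exponential law shows that the probability of $O$ given $\bZ$ is $L_n(\beta)$. A procedure $D^*$ that uses only $(\bZ,O)$ therefore has a risk $R(\beta,D^*)$ that does not involve $\lambda$. Let $\mathcal D$ be the class of bounded, decreasing, infinitely differentiable baseline hazards with $\Lambda(\infty)=\infty$. We begin with the exact result.

\begin{theo}\label{theo:exact}
Assume (A0), and let the action space be a compact metric space. For every $n$ and every procedure $D$, there exists a procedure $D^*$ that uses only $(\bZ,O)$ and satisfies
\[
R(\beta,D^*)\leq\sup_{\lambda\in\mathcal D}R(\beta,\lambda,D)
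\]
for all $\beta\in B$ and all losses such that $w(\beta,\cdot)$ is lower semicontinuous with values in $[0,\infty]$.
\end{theo}

For example, let $B\subset\R^d$ and $p\geq1$. Add to $\R^d$ a point at infinity with infinite loss, apply the theorem, and remove the randomization by Jensen's inequality. This gives
\[
\inf_{\tilde\beta}\ \sup_{\beta\in B,\ \lambda\in\mathcal L}\E_{\beta,\lambda}|\tilde\beta-\beta|^p
=\inf_{\tilde\beta=\tilde\beta(\bZ,O)}\ \sup_{\beta\in B}\E_\beta|\tilde\beta-\beta|^p
\]
for every $n$ and every class $\mathcal L\supset\mathcal D$. The first infimum is over all estimators, and the right hand side is the minimax risk of an experiment whose likelihood is $L_n$. In the same way, the Neyman--Pearson test based on $L_n(\beta_1)/L_n(\beta_0)$ is an exact maximin test of $\beta_0$ against $\beta_1$ among all tests. Knowing that $\lambda$ is decreasing changes neither conclusion.

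The least favourable baseline hazards in Theorem \ref{theo:exact} vary over an enormous range. Moreover, under random censoring $L_n$ is no longer the probability of $O$. Our second result deals with both points. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. A family $(Q_\beta)_{\beta\in B}$ of laws for the data is called a \emph{partial likelihood experiment} if
\[
\dd Q_\beta=L_n(\beta)\,\dd\mu
\]
for a measure $\mu$ that does not depend on $\beta$. In such an experiment $L_n$ is the full likelihood.

\begin{theo}\label{theo:main}
Assume (A1)--(A3) and let $s\geq1$. There exist $\delta_0\in(0,1]$ and $K_1>0$, depending only on $K$ and $s$, with the following properties.
\begin{itemize}
\item[(i)] For $\beta\in B$ and $\|\eta\|_s\leq\delta_0$, there is a baseline hazard $\lambda_{\beta,\eta}$ for which the failure rate is $h_0\mathrm{e}^\eta$. If (A4) holds and $\|\log h_0\|_s\leq K$, then $\|\log\lambda_{\beta,\eta}\|_s\leq K_1$.
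\item[(ii)] For every $n$ and $\delta\in(0,\delta_0]$, there exist a probability measure $\Pi$ on $\{\eta:\|\eta\|_s\leq\delta\}$, depending only on $(n,s,\delta)$, and a partial likelihood experiment $(Q_\beta)$ such that
\[
\sup_{\beta\in B}\left\|\int P_{\beta,\lambda_{\beta,\eta}}\,\dd\Pi(\eta)-Q_\beta\right\|\leq\epsilon_n:=K_1(n\delta^2)^{-1/(4s+2)}.
\]
\end{itemize}
\end{theo}

Under $Q_\beta$, the instants of failure are generated without reference to $\beta$, and at each instant a subject at risk is selected with probability proportional to $r_i$. This is the conditional experiment in Cox's original argument. Note that the prior is placed on the failure rate. The prior it induces on $\lambda$ depends on $\beta$, which is harmless for statements about the worst case over $\lambda$.

To state the consequences, we introduce the classes
\[
\mathcal S_s(M)=\{\lambda:\|\log\lambda\|_s\leq M\},\qquad
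\mathcal M(M)=\{\lambda\text{ nonincreasing}:\ \sup|\log\lambda|\leq M\}
\]
of functions on $[0,1]$, extended by the value $\lambda(1)$ when later times are needed. For a prior $\pi$ on $B$, let $\pi_L$ be the probability measure proportional to $L_n(\beta)\,\dd\pi(\beta)$.

\begin{cor}\label{cor}
Let the loss take its values in $[0,1]$.
\begin{itemize}
\item[(i)] In the setting of Theorem \ref{theo:main}, let $\pi$ be any prior and let $D_\pi$ be a procedure that minimizes $\int w(\beta,a)\,\dd\pi_L(\beta)$ over $a$. For every procedure $D$ there exists $\eta$ with $\|\eta\|_s\leq\delta$ such that
\[
\int R(\beta,\lambda_{\beta,\eta},D)\,\dd\pi(\beta)\geq\int R(\beta,\lambda_{\beta,\eta},D_\pi)\,\dd\pi(\beta)-2\epsilon_n.
\]
\item[(ii)] In the same setting, give $(\beta,\eta)$ the prior $\pi\otimes\Pi$. The posterior distribution of $\beta$ given all the data satisfies $\E\|\pi(\,\cdot\mid\text{data})-\pi_L\|\leq2\epsilon_n$.
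\item[(iii)] Suppose that $K^{-1}\leq r_i\leq K$ for all $i$ and $\beta$, and that the only censoring is the closing of the study at the $m$th failure, with $m\leq(1-K^{-1})n$. There exist $M$ and $K_2$, depending only on $K$ and $s$, such that to every $D$ corresponds a procedure $D^*$ that uses only $(\bZ,O)$ and satisfies
\[
R(\beta,D^*)\leq\sup_{\lambda\in\mathcal S_s(M)}R(\beta,\lambda,D)+K_2\,n^{-1/(4s+2)}\qquad\text{for all }\beta\in B.
\]
\end{itemize}
\end{cor}

In part (i) the competitor $D$ may use $h_0$ and the law of the covariates and censoring times, whereas $D_\pi$ uses none of them. Part (ii) justifies treating $L_n$ as a likelihood in Bayes' formula for every prior on $\beta$, whether or not the posterior concentrates. These statements are about the function $L_n$. They do not say that its maximizer is an optimal estimator.

We now turn to the sharpness of the rate. For a class $\mathcal L$ of baseline hazards, define
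\[
e_n(\mathcal L)=\inf\ \sup_{\beta\in B}\left\|\int P_{\beta,\lambda}\,\dd\Pi_\beta(\lambda)-Q_\beta\right\|,
\]
where the infimum is over all families of priors $\Pi_\beta$ on $\mathcal L$ and all partial likelihood experiments. This quantity is in the spirit of the insufficiency of Le Cam (1974).

\begin{theo}\label{theo:sharp}
Let $s\geq1$.
\begin{itemize}
\item[(i)] Assume (A1), (A2) and (A4). There exist $M_0$ and $K_3$, depending only on $K$ and $s$, such that for all $n$ and all $M\geq M_0$,
\[
e_n(\mathcal S_s(M))\leq K_3\,n^{-1/(4s+2)},\qquad e_n(\mathcal M(M))\leq K_3\,n^{-1/6}.
\]
\item[(ii)] Let $n$ be even, let $Z_i$ be the $i$th unit vector of $\R^n$, let $C_i=1$ and $r_\beta(z)=\mathrm{e}^{\beta'z}$. Let $B$ consist of the vectors with $n/2$ entries equal to $0$ and $n/2$ entries equal to $\log2$, so that (A1), (A2) and (A4) hold with $K=2^{s+1}$. For every $M>0$ there exists $c>0$ such that, for all large $n$,
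\[
e_n(\mathcal S_s(M))\geq c\,n^{-1/(4s+2)},\qquad e_n(\mathcal M(M))\geq c\,n^{-1/6}.
\]
The same lower bounds hold for $\E\|\pi(\,\cdot\mid\text{data})-\pi_L\|$ when $\pi$ is uniform on $B$, whatever priors $\Pi_\beta$ are placed on the class.
\end{itemize}
\end{theo}

Thus the exponent in Theorem \ref{theo:main} and in Corollary \ref{cor}(ii) is the best one that holds in all dimensions. For a particular parameter set the error may be smaller. We do not know whether the exponent is also the best one in the risk comparisons (i) and (iii) of the corollary.

Two lemmas are used in the proofs. Both are known in substance, and we give short proofs for completeness. The use of Ramsey's theorem to reduce a rule to one that depends only on order appears in Moran et al.\ (1985), Pestov (1998) and Correa et al.\ (2019). Random sets as in Lemma \ref{lem:ramsey} are constructed by Gravin et al.\ (2023). In statistics, Yu and Chow (1991) reduced the minimax estimation of a distribution function to invariant estimators.

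\begin{lemma}\label{lem:ramsey}
For every $N\geq1$ and $\epsilon>0$ there exist bounded random integers $N\leq A_1<\dots<A_N$ such that, for every nonempty $I\subset\{1,\dots,N\}$, the laws of $(A_l)_{l\in I}$ and $(A_1,\dots,A_{|I|})$ are within $\epsilon$ in total variation.
\end{lemma}

The second lemma is a discrete-time form of an inequality of Kabanov et al.\ (1986). We write $H^2(P,Q)=1-\int\sqrt{\dd P\,\dd Q}$.

\begin{lemma}\label{lem:tv}
Let $P$ and $Q$ be two laws for a sequence of $m$ variables with values in standard Borel spaces. Let $P_k$ and $Q_k$ be the conditional laws of the $k$th variable given the preceding ones. Then
\[
\|P-Q\|\leq10\sqrt S,\qquad\text{where}\quad S=\E_P\sum_{k=1}^mH^2(P_k,Q_k).
\]
\end{lemma}

\vskip 3mm

\noindent 3. PROOFS

\begin{proof}[Proof of Lemma \ref{lem:ramsey}]
Let $N'$ be a large integer. For a set $A=\{A_1<\dots<A_N\}\subset\{1,\dots,N'\}$, put $A_I=\{A_l:l\in I\}$ and $A^I=\{A_1,\dots,A_{|I|}\}$. Let $f=(f_I)$ be a family of $[0,1]$-valued functions on the subsets of $\{1,\dots,N'\}$, and set
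\[
\Gamma(A,f)=\sum_I\left(f_I(A_I)-f_I(A^I)\right).
\]
Colour each $N$-element set $A$ by the vector $(\lfloor2^Nf_I(A^I)/\epsilon\rfloor)_I$. The number of colours is bounded in terms of $N$ and $\epsilon$. By the theorem of Ramsey (1930), $N'$ can be chosen, independently of $f$, so that some set of $2N$ integers has all its $N$-element subsets of one colour. Let $A$ consist of its $N$ smallest elements. Each $A_I$ is the initial segment of one of these subsets, so $|f_I(A_I)-f_I(A^I)|\leq2^{-N}\epsilon$ and $\Gamma(A,f)\leq\epsilon$.

The function $\Gamma$ is linear in $f$, which ranges over a cube. The minimax theorem therefore gives a law for $A$ with $\max_f\E\,\Gamma(A,f)\leq\epsilon$. This maximum is the sum over $I$ of the total variation distances in the statement. Finally, add $N$ to every $A_l$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tv}]
We work under $P$. Let $g_k$ be the square root of the density of the absolutely continuous part of $Q_k$ with respect to $P_k$, and put $H_k^2=H^2(P_k,Q_k)$. Given the past, $1-g_k$ has mean $H_k^2$ and second moment at most $2H_k^2$. Let $G_k=g_1\cdots g_k$ and $G_0=1$. Since $\dd Q\geq G_m^2\,\dd P$, we have $\|P-Q\|\leq\E(1-G_m^2)_+$.

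Let $\sigma$ be the first $k$ with $G_k>2$, and $\sigma=m$ if there is none. Then $G_\sigma-1=V-A$, where
\[
V=\sum_{k\leq\sigma}G_{k-1}(g_k-1+H_k^2),\qquad A=\sum_{k\leq\sigma}G_{k-1}H_k^2\geq0.
\]
The terms of $V$ are martingale differences, so $\E V^2\leq8S$, and clearly $\E A\leq2S$. If $G_\sigma>2$ then $V>1$, and otherwise $\sigma=m$. In both cases $(1-G_m^2)_+\leq2(|V|+A)$. Hence $\|P-Q\|\leq\min\{1,\,2\sqrt{8S}+4S\}\leq10\sqrt S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:exact}]
Put $s_0=0$. Choose recursively $a_j\geq2^j$ and $s_j>s_{j-1}$ so that the exponential distribution $F_j(t)=1-\mathrm{e}^{-t/a_j}$ gives mass at least $1-2^{-j}$ to $(s_{j-1},s_j]$. Let $\tilde F_j$ be this distribution conditioned on $(s_{j-1},s_j]$.

Fix $N$ and let $\gamma=N^{-1/2}$. Take $A_1,\dots,A_N$ from Lemma \ref{lem:ramsey} with $\epsilon=1/N$, and put $A_l=A_N+l-N$ for $l>N$. Define
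\[
\Lambda_A=\gamma\sum_{l\geq1}F_{A_l},\qquad\tilde\Lambda_A=\gamma\sum_{l\geq1}\tilde F_{A_l}.
\]
The derivative $\lambda_A$ belongs to $\mathcal D$. Let $P_{\beta,N}$ be the average of $P_{\beta,\lambda_A}$ over $A$. Let $\nu_{N,m}$ be the law of $(\tilde F_{A_l}^{-1}(U_l))_{l\leq m}$, where the $U_l$ are uniform on $[0,1]$ and independent of each other and of $A$. Under (A0) the data consist of $\bZ$, $O$ and the $m=|O|$ failure times. Let $Q_{\beta,N}$ be the law obtained by drawing $(\bZ,O)$ from the model and then drawing the failure times from $\nu_{N,m}$. We claim that
\begin{equation}\label{eq:ramseyTV}
\|P_{\beta,N}-Q_{\beta,N}\|\to0\quad\text{as }N\to\infty,\quad\text{for every }\beta.
\end{equation}

By dominated convergence we may condition on $\bZ$. Lifetimes with hazards $r_i\lambda_A$ and $r_i\tilde\lambda_A$ can be coupled so that they differ with probability at most $r_i\int|\lambda_A-\tilde\lambda_A|\leq r_i2^{2-N}$. We may therefore use $\tilde\Lambda_A$ in place of $\Lambda_A$, and take $X_i=\tilde\Lambda_A^{-1}(E_i/r_i)$ with independent standard exponential variables $E_i$. Write
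\[
\frac{E_i}{\gamma r_i}=l_i-1+V_i,\qquad l_i\in\{1,2,\dots\},\quad V_i\in[0,1).
\]
Then $X_i=\tilde F_{A_{l_i}}^{-1}(V_i)$. The variables $l_i$ and $V_i$ are independent, and the law of $V_i$ is within $\gamma r_i$ of the uniform law.

Since $\gamma\to0$ and $\gamma N\to\infty$, the $l_i$ are distinct and at most $N$ with probability tending to one. Condition on such values of the $l_i$. They determine $O$, and hence the set $I=\{l_i:i\in O\}$. By Lemma \ref{lem:ramsey}, the conditional law of the observed failure times is within $1/N+\gamma\sum_ir_i$ of $\nu_{N,|I|}$. This proves \eqref{eq:ramseyTV}.

Now let $D_N$ be the procedure that draws failure times from $\nu_{N,|O|}$ and applies $D$ to the completed data. It uses only $(\bZ,O)$. We use the weak compactness of Markov kernels with values in a compact metric space (see for instance Strasser (1985)). It provides a subsequence and a kernel $D^*$ such that, for every continuous function $v$ on the action space, $\int v\,\dd D_N\to\int v\,\dd D^*$ in the weak$^*$ topology of $L^\infty$. The underlying measure is the law of $\bZ$ times counting measure for $O$. By \eqref{eq:ramseyTV}, if $v$ is continuous and $0\leq v\leq w(\beta,\cdot)$, then along this subsequence
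\[
\E_\beta\int v\,\dd D^*=\lim\E_{Q_{\beta,N}}\int v\,\dd D=\lim\E_{P_{\beta,N}}\int v\,\dd D\leq\sup_{\lambda\in\mathcal D}R(\beta,\lambda,D).
\]
The function $w(\beta,\cdot)$ is an increasing limit of such functions $v$, and the theorem follows by monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
In this proof the constants in $\lesssim$ depend only on $K$ and $s$. We fix $\beta$ and drop it from $\Phi$ and $\Phi_n$.

\emph{Step 1: the baseline hazards.} By (A1) and (A2),
\begin{equation}\label{eq:Phibounds}
K^{-2}\mathrm{e}^{-Kx}\leq\Phi(t,x)\leq K,\qquad|\partial_x\Phi(t,x)|\leq K.
\end{equation}
In view of \eqref{eq:rate}, we have to solve
\begin{equation}\label{eq:ode}
\Lambda(t)=\int_0^t\frac{h_0(u)\mathrm{e}^{\eta(u)}}{\Phi(u,\Lambda(u))}\,\dd u.
\end{equation}
For $|\eta|\leq1$, the integrand is bounded and Lipschitz in $\eta(u)$ and $\Lambda(u)$ as long as $\Lambda(u)\leq K+1$. For $\eta=0$ the solution is $\Lambda_\beta\leq K$. By Gronwall's inequality, $|\Lambda-\Lambda_\beta|\lesssim\sup|\eta|$ until $\Lambda$ reaches $K+1$. So, if $\delta_0$ is small enough, there is a unique solution $\Lambda_{\beta,\eta}\leq K+1$ on $[0,1]$. Its restriction to $[0,t]$ depends only on the restriction of $\eta$ to $[0,t]$, and Picard iteration shows that it is measurable in $(\beta,\eta)$.

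Under (A4), the partial derivatives of $\Phi$ of order at most $s$ are continuous and bounded by $K^2$. We have
\begin{equation}\label{eq:loglambda}
\log\lambda_{\beta,\eta}(t)=\log h_0(t)+\eta(t)-\log\Phi(t,\Lambda_{\beta,\eta}(t)).
\end{equation}
If $\|\log h_0\|_s\leq K$ and $l\leq s$, a bound on $\|\Lambda_{\beta,\eta}\|_l$ thus gives a bound on $\|\log\lambda_{\beta,\eta}\|_l$, and hence on $\|\Lambda_{\beta,\eta}\|_{l+1}$. Induction on $l$ completes the proof of (i).

\emph{Step 2: the increments of $\Phi_n$.} Fix $\eta$ and work under $P_{\beta,\lambda_{\beta,\eta}}$. Put
\[
\phi(t)=\E\,\Phi_n(t)=\Phi(t,\Lambda_{\beta,\eta}(t)),\qquad
\rho(t)=\frac{\Phi_n(t)}{\phi(t)},\qquad
g(t)=\phi(t)+\frac1n\sum_{i=1}^n\E[r_i^2Y_i(t)].
\]
Both terms of $g$ are nonincreasing, $0\leq g\leq2K$, and $\phi\geq\phi_*:=K^{-2}\mathrm{e}^{-K(K+1)}$. For $u\leq t$,
\[
\rho(t)-\rho(u)=\frac1n\sum_{i=1}^nr_i\left\{\frac{Y_i(t)-Y_i(u)}{\phi(t)}+Y_i(u)\left(\frac1{\phi(t)}-\frac1{\phi(u)}\right)\right\}.
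\]
This sum has mean zero and independent terms. Bounding each variance by a second moment, and arguing likewise for $\rho(0)$, we get
\begin{equation}\label{eq:increments}
\E(\rho(t)-\rho(u))^2\lesssim\frac{g(u)-g(t)}n,\qquad\E(\rho(0)-1)^2\lesssim\frac1n.
\end{equation}
A sum of independent nonnegative variables $W_i$ falls more than $x$ below its mean with probability at most $\exp(-x^2/(2\sum_i\E W_i^2))$. Hence
\begin{equation}\label{eq:lowertail}
\p(\rho(t)<1/2)\leq\exp\left(-n\phi_*^2/(8K)\right)\lesssim n^{-2}.
\end{equation}

\emph{Step 3: the prior and the experiment.} Let $J=\lceil(n\delta^2)^{1/(2s+1)}\rceil\leq n$, $t_j=j/J$ and $I_j=(t_{j-1},t_j]$. Fix an infinitely differentiable nondecreasing function $\omega$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $u\in\R^{J+1}$ put
\[
\eta_u(t)=a\Big(u_0+\sum_{j=1}^Ju_j\,\omega(Jt-j+1)\Big),\qquad a=\frac{\delta}{2\|\omega\|_sJ^s}.
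\]
The $j$th term varies only on $I_j$, so $\|\eta_u\|_s\leq\delta$ for $u\in[-1,1]^{J+1}$. Let $U_0,\dots,U_J$ be independent with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$, and let $\Pi$ be the law of $\eta_U$. This is a random walk prior of the kind used in Bayesian smoothing (Lang and Brezger (2004)).

Define a law $\mathbf Q$ as follows. Draw the pairs $(Z_i,C_i)$ as in the model, and independently draw $V=(V_0,\dots,V_J)$ with the same law as $U$. Then let subject $i$ fail with intensity
\begin{equation}\label{eq:Qintensity}
\frac{Y_i(t)r_i}{\Phi_n(t)}\,h_0(t)\mathrm{e}^{\eta_V(t)},
\end{equation}
where $0/0=0$. By the likelihood formula for counting processes (Andersen et al.\ (1993), Section II.7), the conditional density of the failures is
\[
L_n(\beta)\prod_{i:\,\Delta_i=1}\left(nh_0(T_i)\mathrm{e}^{\eta_V(T_i)}\right)\exp\left(-n\int_0^{\max_iT_i}h_0(t)\mathrm{e}^{\eta_V(t)}\,\dd t\right).
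\]
Only the first factor involves $\beta$, and it is a function of the observed data. The laws $Q_\beta$ of the observed data under $\mathbf Q$ thus form a partial likelihood experiment.

\emph{Step 4: absorbing $\rho$ into the prior.} Let $\mathbf P$ be the law under which $U$ is drawn as above and the subjects then follow the Cox model with baseline hazard $\lambda_{\beta,\eta_U}$. Define $\rho$ as in Step 2, with $\eta=\eta_U$. By \eqref{eq:ode}, the intensity of subject $i$ under $\mathbf P$ is
\begin{equation}\label{eq:Pintensity}
\frac{Y_i(t)r_i}{\Phi_n(t)}\,h_0(t)\mathrm{e}^{\eta_U(t)}\rho(t).
\end{equation}
With $t_{-1}=0$ and $\zeta_{-1}=0$, define under $\mathbf P$
\[
\zeta_j=\log\max\{\rho(t_{j-1}),1/2\},\qquad V_j=U_j+\frac{\zeta_j-\zeta_{j-1}}a,\qquad j=0,\dots,J.
\]
Then $\eta_V=\eta_U+\zeta$, where for $t\in I_j$ the value $\zeta(t)$ lies between $\zeta_{j-1}$ and $\zeta_j$.

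Let $\mathcal N_j$ record the times and identities of the failures observed in $I_j$. We apply Lemma \ref{lem:tv} to the laws under $\mathbf P$ and $\mathbf Q$ of the sequence
\[
(Z_i,C_i)_{i\leq n},\ V_0,\ V_1,\ \mathcal N_1,\ V_2,\ \mathcal N_2,\ \dots,\ V_J,\ \mathcal N_J,
\]
which determines the data. The first entry has the same law under both.

The variables $\zeta_0$ and $\zeta_1$ are functions of $\bZ$. By Step 1, $\zeta_j$ is a function of the pairs $(Z_i,C_i)$, of $U_0,\dots,U_{j-1}$ and of $\mathcal N_1,\dots,\mathcal N_{j-1}$. By induction, the entries that precede $V_j$ carry the same information as these variables, and $U_j$ is independent of them. So, given the past, $V_j$ has density $f$ under $\mathbf Q$ and density $f(\cdot-y_j)$ under $\mathbf P$, where $y_j=(\zeta_j-\zeta_{j-1})/a$. The value of $H^2$ for these two laws is at most $\frac12y_j^2\int((\sqrt f)')^2=\pi^2y_j^2/8$. The map $x\mapsto\log\max\{x,1/2\}$ is Lipschitz. We apply \eqref{eq:increments} conditionally on $U$, and the increments of $g$ telescope. The entries $V_j$ therefore contribute to $S$ at most a constant times
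\begin{equation}\label{eq:cost1}
\frac1{a^2}\sum_{j=0}^J\E(\zeta_j-\zeta_{j-1})^2\lesssim\frac1{na^2}\lesssim\frac{J^{2s}}{n\delta^2}.
\end{equation}

Given the past, $\mathcal N_j$ has intensities \eqref{eq:Pintensity} under $\mathbf P$ and \eqref{eq:Qintensity} under $\mathbf Q$. We bound $H^2$ by the Kullback--Leibler divergence, whose expectation is
\[
\E\int_{I_j}\1_{\{\Phi_n>0\}}\,nh_0\mathrm{e}^{\eta_U}\left(\rho\log\frac{\rho}{\mathrm{e}^\zeta}-\rho+\mathrm{e}^\zeta\right)\dd t
\lesssim n\int_{I_j}\E\left(\rho(t)-\mathrm{e}^{\zeta(t)}\right)^2\dd t.
\]
Here we used $x\log(x/y)-x+y\leq(x-y)^2/y$ and $\mathrm{e}^\zeta\geq1/2$. For $t\in I_j$,
\[
|\rho(t)-\mathrm{e}^{\zeta(t)}|\leq\max_{u\in\{t_{j-2},t_{j-1}\}}\left(|\rho(t)-\rho(u)|+\1_{\{\rho(u)<1/2\}}\right).
\]
By \eqref{eq:increments} and \eqref{eq:lowertail}, again applied conditionally on $U$, the entries $\mathcal N_j$ contribute to $S$ at most a constant times
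\begin{equation}\label{eq:cost2}
\frac1J\sum_{j=1}^J\E\left[g(t_{j-2})-g(t_j)\right]+\frac1n\lesssim\frac1J.
\end{equation}
We may assume $n\delta^2\geq1$, since otherwise the bound in (ii) is trivial for $K_1\geq1$. Then \eqref{eq:cost1} and \eqref{eq:cost2} give $S\lesssim(n\delta^2)^{-1/(2s+1)}$, and Lemma \ref{lem:tv} yields (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\beta$ have law $\pi$. Let $\bar P$ be the joint law of $\beta$ and the data when the data come from the mixture in Theorem \ref{theo:main}, and let $\bar Q$ be the joint law when they come from $Q_\beta$. Then $\|\bar P-\bar Q\|\leq\epsilon_n$, and under $\bar Q$ the posterior of $\beta$ is $\pi_L$.

(i) The procedure $D_\pi$ is a Bayes procedure under $\bar Q$. Hence its expected loss under $\bar P$ exceeds that of $D$ by at most $2\epsilon_n$. This is the claimed inequality averaged over $\eta$, so it holds for some $\eta$.

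(ii) Let $\bar Q'$ have the same marginal law for the data as $\bar P$, and posterior $\pi_L$. Then $\|\bar Q-\bar Q'\|\leq\epsilon_n$, and the expectation in the statement equals $\|\bar P-\bar Q'\|$.

(iii) Consider first the study with $C_i=1$, and let $h_0$ be the constant $1-1/(2K)$. The equation $n^{-1}\sum_i\E\,\mathrm{e}^{-r_i\Lambda_\beta(t)}=1-h_0t$ defines a baseline with failure rate $h_0$ and $\Lambda_\beta(1)\leq K\log(2K)$. So all the hypotheses of Theorem \ref{theo:main} hold with a larger constant, and the baseline hazards $\lambda_{\beta,\eta}$ belong to $\mathcal S_s(M)$ for some $M$. Fix $\delta\leq\delta_0$ with $h_0\mathrm{e}^{-\delta}\geq1-3/(4K)$.

Under $Q_\beta$, the failure times are the first points of a Poisson process with random intensity $nh_0\mathrm{e}^{\eta_V}$, and the order of failure is drawn independently of this process, with the same law as in the Cox model. The process has at least $m$ points in $[0,1]$, except with probability $O(1/n)$. Continue it at rate $n$ after time $1$, and let $\nu$ be the law of its first $m$ points. Under the mixture over $\eta$, the data of the study closed at the $m$th failure then have a law within $\epsilon_n+O(1/n)$ of the product of the law of $(\bZ,O)$ with $\nu$. It suffices to let $D^*$ draw the times from $\nu$ and apply $D$.
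\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:sharp}]
(i) Take $h_0(t)=K^{-2}\exp(-K-1-\alpha t)$ with $\alpha=1+2K^4\mathrm{e}^K$. For $\|\eta\|_1\leq1$, \eqref{eq:Phibounds} and \eqref{eq:ode} give $\lambda_{\beta,\eta}\leq1$ and $\Lambda_{\beta,\eta}\leq1$. Theorem \ref{theo:main} applies with a larger constant and gives the first bound. The last term of \eqref{eq:loglambda} has derivative at most $2K^4\mathrm{e}^K$ in absolute value, so $\lambda_{\beta,\eta}$ is nonincreasing. The second bound thus follows from the case $s=1$.

(ii) For the class $\mathcal M(M)$ we take $s=1$. Below, $n$ is large and all constants depend only on $s$ and $M$. Put
\[
\kappa=\tfrac14\mathrm{e}^{-M},\qquad b=\lfloor n^{2s/(2s+1)}\rfloor,\qquad J=\left\lfloor\frac{\kappa n}{(s+1)b}\right\rfloor,\qquad m=J(s+1)b,
\]
so that $J$ is of order $n^{1/(2s+1)}$ and $m\leq n/4$. We construct a function $\Psi$ of $\beta$ and the data, with $|\Psi|\leq2$, such that
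\begin{align}
\sum_{\beta\in B}L_n(\beta)\Psi(\beta)&=0\qquad\text{for every data set},\label{eq:zero}\\
\E_{\beta,\lambda}\Psi(\beta)&\gtrsim J^{-1/2}\qquad\text{for every $\beta\in B$ and every $\lambda$ in the class}.\label{eq:positive}
\end{align}
By \eqref{eq:zero}, $\Psi$ has mean zero under $\pi_L$, and $\sum_\beta\E_{Q_\beta}\Psi(\beta)=0$ in every partial likelihood experiment. All the assertions of (ii) then follow from \eqref{eq:positive}.

\emph{Step 1: definition of $\Psi$.} Let $t_k$ be the $k$th failure time, with $t_0=0$. Let $x_k=1$ if the subject failing at $t_k$ has $r_i=2$ under $\beta$, and $x_k=0$ otherwise. Put
\[
y_k=x_1+\dots+x_{k-1},\qquad S_k=\frac{3n}2-(k-1)-y_k,\qquad p_k=\frac{n-2y_k}{S_k}.
\]
Thus $S_k$ is the sum of the $r_i$ over the $k$th risk set, and $p_k$ is the probability in the model that $x_k=1$, given $x_1,\dots,x_{k-1}$. For $k\leq m$ we have $n\leq S_k\leq3n/2$ and $1/3\leq p_k\leq5/6$.

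Split the first $m$ failures into $J$ blocks, the $j$th block consisting of the indices $k_j<k\leq k_{j+1}$, where $k_j=(j-1)(s+1)b$. From the times we form the normalized differences
\[
W_j=\frac n{\sqrt b}\sum_{l=0}^{s+1}(-1)^{s+1-l}\binom{s+1}l\,t_{k_j+lb}.
\]
From the $x_k$ we form
\[
c_j=\frac1{\sqrt b}\sum_{k\in\mathcal K_j}\chi_k(x_k-p_k),\qquad\mathcal K_j=\{k_j+sb+1,\dots,k_j+sb+\lfloor b/2\rfloor\}.
\]
Here $\chi_k$ is the indicator that all partial sums of $b^{-1/2}(x_l-p_l)$ over $l\in\mathcal K_j$, $l<k$, lie in $[-1,1]$. Then $|c_j|\leq2$. With a constant $\gamma\in(0,1/2]$ to be chosen and $\mathrm i^2=-1$, let
\[
\xi_j=c_j\tanh W_j,\qquad\Gamma_j=\prod_{l\leq j}\left(1+\frac{\mathrm i\gamma\,\xi_l}{\sqrt J}\right).
\]
Products of this form are familiar from McLeish (1974). We have $|\Gamma_j|\leq\mathrm{e}^{2\gamma^2}\leq2$. We set $\Psi=\operatorname{Im}\Gamma_J$ if at least $m$ failures are observed, and $\Psi=0$ otherwise.

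To prove \eqref{eq:zero}, fix a data set with $N\geq m$ failures. A sequence $(x_1,\dots,x_N)$ with sum $y$ arises from $\binom{n-N}{n/2-y}$ values of $\beta$, each with $L_n(\beta)=2^y/\prod_{k\leq N}S_k$. Up to a factor depending only on $n$ and $N$, its total weight is
\[
\frac{(n/2)!}{(n/2-y)!}\cdot\frac{(n/2)!}{(n/2-N+y)!}\cdot\frac{2^y}{\prod_{k\leq N}S_k}=\prod_{k\leq N}p_k^{x_k}(1-p_k)^{1-x_k}.
\]
So under $\pi_L$ the $c_j$ are martingale differences, while the $W_j$ are constants. Hence $\Gamma_J$ has mean $1$, which gives \eqref{eq:zero}.

For \eqref{eq:positive}, fix $\beta$ and $\lambda$ and continue the follow-up beyond time $1$. We can write
\begin{equation}\label{eq:representation}
x_k=\1_{\{U_k\leq p_k\}},\qquad\Lambda(t_k)-\Lambda(t_{k-1})=E_k/S_k,
\end{equation}
where the $U_k$ are uniform on $[0,1]$, the $E_k$ are standard exponential, and all are independent. Let $\F_j$ be generated by the $(U_k,E_k)$ with $k\leq k_{j+1}$. Since $\Lambda(1/2)\geq2\kappa$, $S_k\geq n$ and $m\leq\kappa n$, Chebyshev's inequality gives
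\begin{equation}\label{eq:early}
\p(t_m>1/2)=O(1/n).
\end{equation}
It is therefore enough to show that $\E\operatorname{Im}\Gamma_J\gtrsim J^{-1/2}$.

\emph{Step 2: the $W_j$ are usually bounded.} We show that there is a constant $A$ with
\begin{equation}\label{eq:tight}
\frac1J\sum_{j=1}^J\p(|W_j|>A)\leq\frac12.
\end{equation}
Condition on $\F_{j-1}$. By \eqref{eq:early} we may suppose that $t_{k_j}\leq1/2$. Let $n_1$ and $n_2$ be the numbers of survivors with $r_i=1$ and $r_i=2$, and put
\[
G(x)=\frac{n_1}n(1-\mathrm{e}^{-x})+\frac{n_2}n(1-\mathrm{e}^{-2x}).
\]
Since $G'\geq3/4-G$, the inverse $G^{-1}$ has bounded derivatives of each order on $[0,\kappa]$, and $G^{-1}(v)\leq2v$ there. The number of further failures while $\Lambda$ increases by $x$ has mean $nG(x)$ and variance at most $nG(x)$. By Chebyshev's inequality, the variables $z_l=\Lambda(t_{k_j+lb})-\Lambda(t_{k_j})$ satisfy
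\begin{equation}\label{eq:orderstat}
G(z_l)=lb/n+O_p(\sqrt b/n),\qquad l=0,\dots,s+1,
\end{equation}
uniformly in $j$, in $\lambda$ and in the conditioning.

Let $\lambda\in\mathcal S_s(M)$. The function $q(v)=\Lambda^{-1}(\Lambda(t_{k_j})+G^{-1}(v))$ maps $[0,\kappa]$ into $[0,1]$ and has $s+1$ bounded derivatives. By \eqref{eq:orderstat}, $t_{k_j+lb}=q(lb/n)+O_p(\sqrt b/n)$. The difference of order $s+1$ of $q$ with step $b/n$ is $O((b/n)^{s+1})$, which is $O(\sqrt b/n)$ by the choice of $b$. Thus $W_j=O_p(1)$ uniformly, and \eqref{eq:tight} follows.

Let $\lambda\in\mathcal M(M)$. The same argument, applied to $G^{-1}$, gives $z_2-2z_1=O_p(\sqrt b/n)$ and $z_1=O_p(b/n)$. The two halves of the block have durations $z_1/\bar\lambda_1$ and $(z_2-z_1)/\bar\lambda_2$, where the averages $\bar\lambda_1$ and $\bar\lambda_2$ lie between $\lambda(t_{k_{j+1}})$ and $\lambda(t_{k_j})$. Since $\sqrt b$ is of order $J$ when $s=1$,
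\[
|W_j|\leq O_p(1)\left(1+J\left[\lambda(t_{k_j})-\lambda(t_{k_{j+1}})\right]\right).
\]
The terms in square brackets sum to at most $\mathrm{e}^M$, so \eqref{eq:tight} follows from Markov's inequality.

\emph{Step 3: the correlation within a block.} Let $\mu_j=\E[\xi_j\mid\F_{j-1}]$. We claim that, for some positive constants $c'$ and $K'$,
\begin{equation}\label{eq:mu}
0\leq\mu_j\leq K'/J,\qquad\sum_{j=1}^J\E\mu_j\geq c'.
\end{equation}
For $k\in\mathcal K_j$ and $e\in\{0,1\}$, let $W_j^{k,e}$ be the value of $W_j$ obtained from \eqref{eq:representation} when $x_k$ is forced to equal $e$. It does not depend on $U_k$. Integrating over $U_k$ gives
\begin{equation}\label{eq:influence}
\mu_j=\frac1{\sqrt b}\sum_{k\in\mathcal K_j}\E\left[\chi_kp_k(1-p_k)\left(\tanh W_j^{k,1}-\tanh W_j^{k,0}\right)\,\middle|\,\F_{j-1}\right].
\end{equation}

We compare the two forced sequences, marked by superscripts $0$ and $1$. Initially $y^1_{k+1}-y^0_{k+1}=1$. As a function of $y_l$, the probability $p_l$ has derivative $-2(n-l+1)/S_l^2\in[-2/n,0]$. So at each later step the difference $y^1_l-y^0_l$ either stays at $1$ or, with probability at most $2/n$, drops to $0$, where it then remains. Moreover $S_l^0-S_l^1=y_l^1-y_l^0$.

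Among the times entering $W_j$, only the last one is affected by $x_k$. Its coefficient is positive, and
\[
\Lambda(t^1_{k_{j+1}})-\Lambda(t^0_{k_{j+1}})=\sum_{l=k+1}^{k_{j+1}}E_l\left(\frac1{S_l^1}-\frac1{S_l^0}\right).
\]
Let $\Sigma_k=E_{k+1}+\dots+E_{k_{j+1}}$, a sum of between $b/2$ and $b$ terms. Since $\mathrm{e}^{-M}\leq\lambda\leq\mathrm{e}^M$, we always have
\begin{equation}\label{eq:gap}
0\leq W_j^{k,1}-W_j^{k,0}\leq\frac{\mathrm{e}^M\Sigma_k}{n\sqrt b}.
\end{equation}
If the two sequences do not merge within the block, this difference is also at least $4\mathrm{e}^{-M}\Sigma_k/(9n\sqrt b)$. From \eqref{eq:influence} and \eqref{eq:gap} we get $0\leq\mu_j\leq\mathrm{e}^Mb/n$, which is the first part of \eqref{eq:mu}.

For the second part, consider the event on which $\chi_k=1$, the sequences do not merge within the block, $b/4\leq\Sigma_k\leq2b$ and $|W_j|\leq A$. Kolmogorov's inequality gives $\p(\chi_k=0)\leq1/8$, so this event has probability at least $7/8-\p(|W_j|>A)-o(1)$. The variable $W_j$ is one of $W_j^{k,0}$ and $W_j^{k,1}$. On the event, both therefore lie in $[-A-1,A+1]$ by \eqref{eq:gap}, and the integrand in \eqref{eq:influence} is $\gtrsim\sqrt b/n$. Off the event it is nonnegative. Using \eqref{eq:tight}, we obtain $\sum_j\E\mu_j\gtrsim Jb/n\gtrsim1$.

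\emph{Step 4: conclusion.} We have $\Gamma_j-\Gamma_{j-1}=\mathrm i\gamma J^{-1/2}\xi_j\Gamma_{j-1}$, with $\Gamma_0=1$. Split $\xi_j$ into $\xi_j-\mu_j$ and $\mu_j$. The first part contributes to $\Gamma_j-1$ a martingale of $L_2$-norm at most $4\gamma$. By \eqref{eq:mu}, the second contributes at most $2\gamma K'J^{-1/2}$. So $\E|\Gamma_j-1|\leq5\gamma$ for all $j$ when $n$ is large, and
\[
\E\operatorname{Im}\Gamma_J=\frac\gamma{\sqrt J}\sum_{j=1}^J\E\left[\mu_j\operatorname{Re}\Gamma_{j-1}\right]\geq\frac\gamma{\sqrt J}\left(c'-5\gamma K'\right).
\]
Choosing $\gamma=\min\{1/2,\,c'/(10K')\}$ gives \eqref{eq:positive}, and with it the theorem.
\end{proof}

\noindent BIBLIOGRAPHY
\vskip 3mm

Andersen, P. K., Borgan, {\O}., Gill, R. D. and Keiding, N. (1993), Statistical models based on counting processes. Springer-Verlag, New York.

Begun, J. M., Hall, W. J., Huang, W.-M. and Wellner, J. A. (1983), Information and asymptotic efficiency in parametric-nonparametric models. {\it Ann. Statist.}, {\bf 11}, 432--452.

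Bickel, P. J. and Ritov, Y. (1997), Local asymptotic normality of ranks and covariates in transformation models. In {\it Festschrift for Lucien Le Cam}, Springer, New York, 43--54.

Bondar, J. V. and Milnes, P. (1981), Amenability: a survey for statistical applications of Hunt--Stein and related conditions on groups. {\it Z. Wahrsch. Verw. Gebiete}, {\bf 57}, 103--128.

Castillo, I. (2012), A semiparametric Bernstein--von Mises theorem for Gaussian process priors. {\it Probab. Theory Related Fields}, {\bf 152}, 53--99.

Correa, J., D\"utting, P., Fischer, F. and Schewior, K. (2019), Prophet inequalities for i.i.d.\ random variables from an unknown distribution. {\it Proc. ACM Conference on Economics and Computation}, 3--17.

Cox, D. R. (1972), Regression models and life-tables. {\it J. Roy. Statist. Soc. Ser. B}, {\bf 34}, 187--220.

Cox, D. R. (1975), Partial likelihood. {\it Biometrika}, {\bf 62}, 269--276.

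Durot, C. and Musta, E. (2019a), Results on standard estimators in the Cox model. arXiv:1908.07456.

Durot, C. and Musta, E. (2019b), On the $L_p$ error of the Grenander-type estimator in the Cox model. arXiv:1907.06933.

Efron, B. (1977), The efficiency of Cox's likelihood function for censored data. {\it J. Amer. Statist. Assoc.}, {\bf 72}, 557--565.

Gravin, N., Sun, E. and Tang, Z. G. (2023), Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. {\it Proc. IEEE Symposium on Foundations of Computer Science}.

Kabanov, Yu. M., Liptser, R. Sh. and Shiryaev, A. N. (1986), On the variation distance for probability measures defined on a filtered space. {\it Probab. Theory Related Fields}, {\bf 71}, 19--35.

Kalbfleisch, J. D. (1978), Non-parametric Bayesian analysis of survival time data. {\it J. Roy. Statist. Soc. Ser. B}, {\bf 40}, 214--221.

Kalbfleisch, J. D. and Prentice, R. L. (1973), Marginal likelihoods based on Cox's regression and life model. {\it Biometrika}, {\bf 60}, 267--278.

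Kim, Y. (2006), The Bernstein--von Mises theorem for the proportional hazard model. {\it Ann. Statist.}, {\bf 34}, 1678--1700.

Lang, S. and Brezger, A. (2004), Bayesian P-splines. {\it J. Comput. Graph. Statist.}, {\bf 13}, 183--212.

Le Cam, L. (1974), On the information contained in additional observations. {\it Ann. Statist.}, {\bf 2}, 630--649.

Lee, A., Stoltenberg, E. A. and Mykland, P. A. (2025), Semiparametrics via parametrics and contiguity. arXiv:2501.09483.

McLeish, D. L. (1974), Dependent central limit theorems and invariance principles. {\it Ann. Probab.}, {\bf 2}, 620--628.

Moran, S., Snir, M. and Manber, U. (1985), Applications of Ramsey's theorem to decision tree complexity. {\it J. Assoc. Comput. Mach.}, {\bf 32}, 938--949.

Oakes, D. (1977), The asymptotic information in censored survival data. {\it Biometrika}, {\bf 64}, 441--448.

Pestov, V. G. (1998), On free actions, minimal flows, and a problem by Ellis. {\it Trans. Amer. Math. Soc.}, {\bf 350}, 4149--4165.

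Pierce, D. A. and Bellio, R. (2015), Beyond first-order asymptotics for Cox regression. {\it Bernoulli}, {\bf 21}, 401--419.

Ramsey, F. P. (1930), On a problem of formal logic. {\it Proc. London Math. Soc.}, {\bf 30}, 264--286.

Sinha, D., Ibrahim, J. G. and Chen, M.-H. (2003), A Bayesian justification of Cox's partial likelihood. {\it Biometrika}, {\bf 90}, 629--641.

Strasser, H. (1985), Mathematical theory of statistics. Walter de Gruyter, Berlin.

Wong, W. H. (1986), Theory of partial likelihood. {\it Ann. Statist.}, {\bf 14}, 88--123.

Yu, Q. and Chow, M.-S. (1991), Minimaxity of the empirical distribution function in invariant estimation. {\it Ann. Statist.}, {\bf 19}, 935--951.

Zhang, X., Zhou, H. and Ye, H. (2022), A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.

\end{document}
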